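# Optimal First-Layer Weights for Low Sensitivity Interpolation at a Fixed Noise Radius

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sigmoidal network with one hidden layer is required to interpolate a fixed data set and to have derivative at most $\varepsilon$ on a ball of fixed radius about each input. The $\ell^1$ norm of its output weights is held below a large fixed bound. We determine how large the first-layer weights must be as $\varepsilon\to0$.

When the width is unrestricted, the answer for every sigmoid with a bounded continuous derivative is, up to constant factors, a truncated logarithmic integral that measures the smoothness of the sigmoid. It has order $\sqrt{\log(1/\varepsilon)}$ for the error function. It has order $\log\log(1/\varepsilon)$ for the hyperbolic and inverse tangents, where we also find the best leading constant. Thus a sigmoid that saturates faster can need much larger weights.

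For the hyperbolic tangent we also find the optimal order at each width, from one neuron per data point upward, provided the balls have disjoint projections on some line.

## 1. INTRODUCTION

This paper determines how far the weights in Martin's low sensitivity interpolation can be reduced. Reference 1 shows that $m$ hidden neurons can interpolate through $m+1$ points with arbitrarily small derivatives at those points. The network is a staircase along one direction, and the sensitivity is lowered by enlarging the first-layer weights. Martin estimates how large a weight is sufficient and leaves optimality open. He expects, as a general rule, that sigmoids which approach their limits faster will need smaller weights.

We ask for the smallest weights that any network with one hidden layer can have, subject to two requirements.

- The derivative must be at most $\varepsilon$ on a ball of fixed radius about each input, so that noise of a given amplitude is suppressed.
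- The output weights must stay bounded in $\ell^1$, as they do in Reference 1.

If either requirement is dropped, wide networks need no growth of the weights at all (Remark 4.2).

Write $L=\log(1/\varepsilon)$, and let $g$ be the smallest gap between balls with different outputs. For the three sigmoids considered in Reference 1, the least possible weights are as follows.

| Sigmoid | Order of $1-S(t)$ | Any fixed width $k\ge m$ | Unrestricted width |
|---|---|---|---|
| $\operatorname{erf}t$ | $e^{-t^2}/t$ | $\Theta(\sqrt L)$ | $\Theta(\sqrt L)$ |
| $\tanh t$ | $e^{-2t}$ | $\Theta(L)$ | $\dfrac{2}{g}\log L$ |
| $\frac2\pi\arctan t$ | $1/t$ | $e^{\Theta(L)}$ | $\dfrac{4}{\pi g}\log L$ |

The third column assumes that the balls have disjoint projections on some line. The two constants in the last column cannot be lowered, and they are approached as the bound on the output weights is increased. For these sigmoids, then, Martin's rule is correct at fixed width and is reversed when the width may grow. The last column is a special case of Theorem 2.1, which needs no assumption of monotonicity, symmetry, or rate of saturation.

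Other authors have bounded first-layer weights through the rate of saturation. This is done for general sigmoids in Reference 2, and the approximate partitions of unity of Reference 3 use hyperbolic tangents with slopes of order $L$. Reference 4 shows that arbitrarily small first-layer weights suffice for approximation if the output weights are free. Reference 5 bounds both layers and obtains approximation lower bounds for analytic and Gevrey activations by comparison with polynomials. Work on robust memorization, such as Reference 6, also uses balls about the inputs, but it concerns the size of ReLU networks. We know of no earlier matching bounds for the weights in the present problem.

The closest mathematical antecedent is Beurling's quasianalyticity theorem (Reference 7, Chapter VII). The integral in Theorem 2.1 is a truncation of his, and the qualitative fact that its divergence forces unbounded weights is essentially his theorem. Our upper bound uses Wiener's device of local division. It also uses compactly supported kernels with prescribed Fourier decay, in the manner of Ingham (Reference 8), built from the window of van der Maas (Reference 9).

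The results are stated in Section 2. Lower bounds are proved in Section 3 and upper bounds in Section 4. Section 5 treats limited width and gives examples. Four technical lemmas are proved in the Appendix.

## 2. NOTATION AND STATEMENT OF MAIN RESULTS

A *sigmoid* is a continuously differentiable function $S:\mathbf R\to(-1,1)$ with bounded derivative and $S(t)\to\pm1$ as $t\to\pm\infty$. A network of width $k$ is a function

$$F(x)=\alpha_0+\sum_{j=1}^k\alpha_jS(w_j\cdot x+\beta_j)\qquad(x\in\mathbf R^n).$$

Its *weight* is $\max_j|w_j|$, in the Euclidean norm. Its *output norm* is $\sum_{j=0}^k|\alpha_j|$. The biases $\beta_j$ are unrestricted.

Fix data $\Omega=\{(x_i,y_i):0\le i\le m\}\subset\mathbf R^n\times\mathbf R$, with the $x_i$ distinct and the $y_i$ not all equal. Let $d=\min\{|x_i-x_j|:y_i\ne y_j\}$. Fix a noise radius $\rho\in(0,d/2)$, and put

$$g=d-2\rho,\qquad r=g/2,\qquad K=\bigcup_i\{x:|x-x_i|\le\rho\}.$$

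A network is an *$\varepsilon$-interpolant* if $F(x_i)=y_i$ for all $i$ and $|\nabla F|\le\varepsilon$ on $K$. For $B\ge1$, let $W_k(\varepsilon,B)$ be the infimum of the weights of the $\varepsilon$-interpolants with width at most $k$ and output norm at most $B$. Let $W(\varepsilon,B)=\inf_kW_k(\varepsilon,B)$.

Throughout, $L=\log(1/\varepsilon)$, and $\|\cdot\|$ is the supremum norm on $\mathbf R$. Positive constants $c,C$ may depend on $S,\Omega,\rho$, and a tolerance $\delta$. Other dependences are stated.

We write $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Let $\mathcal B_T$ be the space of bounded functions on $\mathbf R$ whose Fourier transform is supported in $[-T,T]$. Define

$$E(T)=\inf_{u\in\mathcal B_T}\|S-u\|,\qquad\omega(T)=\log^+\frac1{2E(T)}\in[0,\infty],\qquad\omega_L=\min\{\omega,L\},$$

$$\Lambda(L)=\int_0^\infty\frac{\omega_L(T)}{T^2}\,dT .$$

The function $\omega$ is nondecreasing. Since $E\le1$, we have

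$$\tfrac12e^{-\omega(T)}\le E(T)\le e^{-\omega(T)}.\tag{2.1}$$

We use two classical inequalities (Reference 10). Bernstein's inequality is $\|u'\|\le T\|u\|$ for $u\in\mathcal B_T$. Jackson's inequality is $E(T)\le C\|S'\|/T$, and it shows that $\omega(T)\to\infty$.

A function within $1/2$ of $S$ is bounded by $3/2$ and changes by at least $1/2$ over a fixed interval. Bernstein's inequality therefore gives a $T_0>0$ with $\omega=0$ on $(0,T_0]$. In particular,

$$\Lambda(L)\le L/T_0,\qquad\Lambda(L+b)\le\Lambda(L)+b/T_0\quad(b\ge0).\tag{2.2}$$

**Theorem 2.1. (Optimal Weights).** Let $S$ be any sigmoid.

(a) There is a $c>0$, depending only on $g/\rho$, such that for every $B$ and all small $\varepsilon$,
$$W(\varepsilon,B)\ge c\,\Lambda(L)/g-C_B ,$$
where $C_B$ does not depend on $\varepsilon$.

(b) For every $\delta>0$, all large $B$, and all small $\varepsilon$,
$$W(\varepsilon,B)\le(2+\delta)\Lambda(L)/g+C .$$

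(c) Suppose that $\omega(T)/T\to h\in(0,\infty)$. For every $\delta>0$, all large $B$, and all small $\varepsilon$,
$$(1-\delta)\frac{4h}{\pi g}\log L\le W(\varepsilon,B)\le(1+\delta)\frac{4h}{\pi g}\log L .$$
The lower bound holds for every $B$. It still holds if $B$ grows as $\varepsilon\to0$ with $\log B\le L^{o(1)}$.

The dimension and the number of points do not enter the leading terms, although they affect how large $B$ and how small $\varepsilon$ must be. Parts (a) and (b) give the following criterion.

**Corollary 2.1.** There are $\varepsilon$-interpolants for all $\varepsilon>0$ with weight and output norm bounded independently of $\varepsilon$ if and only if $\int_0^\infty\omega(T)T^{-2}dT<\infty$.

The next lemma, proved in the Appendix, evaluates $\omega$ in the cases of interest.

**Lemma 2.1.** As $T\to\infty$, the function $\omega(T)$ is asymptotic to $T^2/4$ for $\operatorname{erf}$, to $\pi T/2$ for $\tanh$, and to $T$ for $\frac2\pi\arctan$. It is $O(\log T)$ for $S(t)=t/(1+|t|)$.

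We say that the **Projection Condition** holds if some unit vector $v$ satisfies $|v\cdot(x_i-x_j)|>2\rho$ for all $i\ne j$. For given inputs it holds whenever $\rho$ is small enough.

**Theorem 2.2. (Width Against Weight).** Let $S=\tanh$, and assume the Projection Condition. For every large $B$ there are $c,C,\varepsilon_0>0$ such that

$$c\Big(\frac Lk+\log L\Big)\le W_k(\varepsilon,B)\le C\Big(\frac Lk+\log L\Big)\qquad(k\ge m,\ \varepsilon<\varepsilon_0).$$

## 3. LOWER BOUNDS ON THE WEIGHTS

Choose two inputs at distance $d$ whose outputs differ, say by $\Delta>0$. Let $F$ be an $\varepsilon$-interpolant with weight at most $W$ and output norm at most $B$. Restrict $F$ to the line through these inputs, parametrized by arclength from their midpoint.

The restriction $f$ is a one-input network with the same bounds $W$ and $B$. The two inputs lie at $\pm(r+\rho)$, and $|f'(t)|\le\varepsilon$ for $r\le|t|\le r+2\rho$. Define

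$$\Psi(\zeta)=\int_{-r}^rf'(t)e^{-i\zeta t}dt\qquad(\zeta\in\mathbf C).$$

For small $\varepsilon$ we have $|\Psi(0)|\ge\Delta-2\rho\varepsilon\ge\Delta/2$.

Although $f'$ is cut off abruptly at $\pm r$, the transform $\Psi$ inherits decay from $S$, because $f$ is nearly constant next to the cuts. For $\delta\in(0,1)$ put

$$a=\frac{\delta\rho}{4e},\qquad G(\tau)=\min\Big\{a\tau,\ \omega_L\Big(\frac{(1-\delta)\tau}W\Big)\Big\}.$$

**Lemma 3.1.** For all real $\tau\neq0$, $\;|\Psi(\tau)|\le CB(1+|\tau|)e^{-G(|\tau|)}$.

The proof is in the Appendix. A function of exponential type $r$ that is not small at the origin can decay only so fast, and this gives the basic inequality.

**Proposition 3.1.** For small $\varepsilon$ and every $R\ge1$,

$$\int_0^\infty\frac{G(\tau)}{(\tau+R)^2}\,d\tau\le\frac{\pi g}4+\frac{C\log(2BR)}R.\tag{3.1}$$

**Proof.** The functions $e^{\pm ir\zeta}\Psi(\zeta)$ are bounded and analytic in the upper and lower half-planes, respectively. Hence, for nonreal $\zeta$,

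$$\log|\Psi(\zeta)|\le r|\operatorname{Im}\zeta|+\frac1\pi\int_{\mathbf R}\frac{|\operatorname{Im}\zeta|}{|\tau-\zeta|^2}\log|\Psi(\tau)|\,d\tau .$$

Take $\zeta=Re^{i\theta}$ and insert Lemma 3.1. Since $1+|\tau|\le\sqrt2|\tau\pm i|$, the Poisson integral of $\log(1+|\tau|)$ is at most $\log(\sqrt2(1+R))$. Also $|\tau-\zeta|\le|\tau|+R$. Therefore

$$\log|\Psi(Re^{i\theta})|\le\log(CBR)+R|\sin\theta|\Big(r-\frac2\pi\int_0^\infty\frac{G(\tau)}{(\tau+R)^2}d\tau\Big).$$

By Jensen's inequality, the mean of the left side over $\theta$ is at least $\log(\Delta/2)$. The mean of $|\sin\theta|$ is $2/\pi$. Rearranging gives Inequality 3.1, since $\pi r/2=\pi g/4$. ////

**Proof of Theorem 2.1(a).** Take $\delta=1/2$. Fix $R$, depending on $B$, so that the right side of Inequality 3.1 is at most $g$. Since $W$ is only an upper bound on the weight, we may replace it by $\max\{W,R/(2T_0)\}$. Then $H(\tau)=\omega_L(\tau/(2W))$ vanishes on $(0,R]$.

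Let $A=e^{8g/a}$, which depends only on $g/\rho$. Suppose that $H(\tau_0)\ge Aa\tau_0$ for some $\tau_0\ge R$. Since $H$ is nondecreasing, $G(\tau)=a\tau$ on $[\tau_0,A\tau_0]$. This interval contributes at least $(a/4)\log A=2g$ to the integral in Inequality 3.1, which is impossible.

Thus $H\le AG$ on $[R,\infty)$, and

$$\frac{\Lambda(L)}{2W}=\int_R^\infty\frac{H(\tau)}{\tau^2}d\tau\le4A\int_R^\infty\frac{G(\tau)}{(\tau+R)^2}d\tau\le4Ag .$$

This proves (a) with $c=1/(8A)$ and $C_B=R/(2T_0)$. ////

**Proof of the lower bound in Theorem 2.1(c).** Take $\delta<1/3$ and $R=L^\delta$. If $\log B\le L^{o(1)}$, the right side of Inequality 3.1 tends to $\pi g/4$. We may assume $W\le L^\delta$, since otherwise there is nothing to prove.

On $[L^{2\delta},L^{1-\delta}]$ the ratios $\tau/W$ and $\tau/R$ tend to infinity uniformly, and $a\tau\le L$ for large $L$. So $G(\tau)\ge\tau\min\{a,(1-\delta)^2h/W\}$ there, and

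$$\min\Big\{a,\frac{(1-\delta)^2h}W\Big\}\,(1-3\delta-o(1))\log L\le\frac{\pi g}4+o(1).$$

For large $L$ the minimum cannot equal $a$. Solving for $W$ gives the bound, since $\delta$ is arbitrary. ////

## 4. INTERPOLATION WITH SMALL WEIGHTS

Fix $\delta\in(0,1)$, and put $\lambda=1+\delta$ and $r'=r/\lambda$. We smooth a locally constant target with a kernel narrow enough to leave it unchanged on $K$. If the transform of the kernel decays at a rate matched to $\omega$, the smoothed target is close to a network of bounded output norm.

### 4.1. FROM KERNELS TO NETWORKS

For $\chi\in C_c^\infty(\mathbf R)$, let $\chi(D)$ denote convolution with the inverse transform of $\chi$. Let $\|\chi\|_A$ be the $L^1$ norm of that inverse transform, so that $\|\chi(D)u\|\le\|\chi\|_A\|u\|$. If $\chi$ is supported in an interval of length $\ell$, then Plancherel's theorem and the Cauchy–Schwarz inequality give

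$$\|\chi\|_A\le C(\|\chi\|+\ell\|\chi'\|).\tag{4.1}$$

Fix a smooth $\chi_0\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbf Z}\chi_0(t-j)=1$. Define $\chi_{s,\gamma}(\tau)=\chi_0(\gamma^{-1}\log(\tau/s))$ for $\tau>0$, and $\chi_{s,\gamma}(\tau)=0$ otherwise.

The next lemma, proved in the Appendix, finds a narrow frequency band in which $S$ is not too small.

**Lemma 4.1.** If $T\ge T_0$ and $0<\gamma\le1/2$, there is an $s\ge T$ with $\|\chi_{s,\gamma}(D)S\|\ge c\gamma^2E(T)^\lambda$.

**Proposition 4.1.** Suppose that for each large $L$ we are given $W>0$ and an even entire function $\Phi$, real on $\mathbf R$, with $\Phi(0)=1$ and $|\Phi(\zeta)|\le e^{r'|\operatorname{Im}\zeta|}$. Suppose that, with $C$ and $N$ independent of $L$,

$$|\Phi(\tau)|+|\Phi'(\tau)|\le C(1+\tau)^N\exp\Big[-\lambda\,\omega_L\Big(\frac{\tau+1}W\Big)\Big]\qquad(\tau\ge0).\tag{4.2}$$

Then there are $B$ and $C'$, independent of $L$, with $W(C'e^{-L},B)\le\max\{W,C'\}$.

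**Proof.** *Step 1. The target.* Fix $r''\in(r',r)$. Multiply $\Phi$ by the transform of a fixed smooth even probability density supported in $|t|\le r''-r'$. The new $\Phi$ decays rapidly on $\mathbf R$, satisfies Inequality 4.2 with $N=-2$, and is bounded by $e^{r''|\operatorname{Im}\zeta|}$.

Define $\varphi$ on $\mathbf R^n$ by $\hat\varphi(\xi)=\Phi(|\xi|)$. The function $\Phi(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbf C^n$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem, $\varphi$ is supported in $|x|\le r''$. It is smooth, real, and even, with integral $1$.

Since $\rho+r''<d/2$, we can fix $f_0\in C_c^\infty(\mathbf R^n)$ equal to $y_i$ near the closed ball of radius $\rho+r''$ about $x_i$, for every $i$. Then $f=f_0*\varphi$ equals $y_i$ near the closed ball of radius $\rho$ about $x_i$.

*Step 2. Duality.* Put $\|u\|_K=\max_K\max\{|u|,|\nabla u|\}$. Let $\mu$ be a real linear functional on $C^1(\mathbf R^n)$ with $|\mu(u)|\le\|u\|_K$. It integrates $u$ and $\nabla u$ against finite measures on $K$, and $|\hat\mu(\xi)|\le1+|\xi|$.

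Let $\eta$ be the supremum of $|\mu(1)|$ and of all $|\mu(S(w\cdot x+\beta))|$ with $|w|\le W$ and $\beta\in\mathbf R$. We shall prove

$$|\mu(f)|\le C_0(\eta+e^{-L}),\tag{4.3}$$

with $C_0$ independent of $\mu$ and $L$. The networks of weight at most $W$ and output norm at most $C_0$ form a convex set, on which the supremum of $\mu$ is $C_0\eta$. By the Hahn–Banach theorem, Inequality 4.3 yields such a network $F$ with $\|F-f\|_K\le2C_0e^{-L}$.

The function $\nu=\mu*\varphi$ is smooth and is supported in a fixed ball $|x|\le R_0$, where $R_0\ge1$. Let $M=\max|\hat\nu|$. Then $|\mu(f)|=|\int f_0\nu|\le CM$, so it suffices to show $M\le C(\eta+e^{-L})$.

*Step 3. The largest Fourier coefficient.* Assume $M>0$. Let the maximum occur at $\sigma v$, where $\sigma\ge0$ and $|v|=1$, and put

$$p(\tau)=\hat\nu(\tau v)=\hat\mu(\tau v)\Phi(\tau).$$

Bernstein's inequality gives $\|p'\|\le R_0M$. Hence $|p|\ge M/2$ on the interval $I=\{\tau:|\tau-\sigma|\le1/(2R_0)\}$.

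If $0\in I$, then $M\le2|p(0)|=2|\mu(1)|\le2\eta$. If $\omega(\sigma/W)\ge L$, then $M\le(1+\sigma)|\Phi(\sigma)|\le Ce^{-L}$.

In the remaining case put $\gamma=1/(4R_0\sigma)<1/2$ and $T=\max\{T_0,\sigma/W\}$. Then $\omega(T)=\omega(\sigma/W)<L$. Take $s\ge T$ from Lemma 4.1, and put

$$w=\sigma/s\le W,\qquad S_w(t)=S(wt).$$

This dilation moves the band at $s$ to the band at $\sigma$. By Inequality 2.1,

$$\|\chi_{\sigma,\gamma}(D)S_w\|=\|\chi_{s,\gamma}(D)S\|\ge c\sigma^{-2}e^{-\lambda\omega(T)}.\tag{4.4}$$

Let $u(b)$ be the value of $\mu$ on the function $x\mapsto S_w(b-v\cdot x)$. Then $\|u\|\le\eta$. Moreover, $u$ is the convolution of $S_w$ with the compactly supported distribution whose transform is $\hat\mu(\tau v)$.

Since $e^\gamma-1\le2\gamma$, the support of $\chi_{\sigma,\gamma}$ lies in $I$. Thus $q=\chi_{\sigma,\gamma}\Phi/p$ belongs to $C_c^\infty$, and

$$q(D)u=\chi_{\sigma,\gamma}(D)S_w .$$

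On $I$ we have $|\chi_{\sigma,\gamma}'|\le C$, $\;|1/p|+|(1/p)'|\le C/M$, and $\tau+1\ge\sigma$. Inequalities 4.1 and 4.2 now give

$$\|\chi_{\sigma,\gamma}(D)S_w\|\le\eta\|q\|_A\le\frac{C\eta}M\,\sigma^{-2}e^{-\lambda\omega(T)}.$$

Comparison with Inequality 4.4 shows that $M\le C\eta$. This proves Inequality 4.3.

*Step 4. Exact interpolation.* By Theorem 3.1 and Proposition 3.1 of Reference 1, some network takes any prescribed values at $x_0,\dots,x_m$. Fix networks $F_i$ that equal $1$ at $x_i$ and $0$ at the other inputs. Then

$$F+\sum_i(y_i-F(x_i))F_i$$

interpolates exactly. Since $|y_i-F(x_i)|\le2C_0e^{-L}$, it has the asserted derivative, weight, and output norm. ////

### 4.2. CHOICE OF THE KERNEL

**Proof of Theorem 2.1(b).** For $j\ge0$ define

$$t_j=T_0\lambda^{j-1},\qquad a_j=\lambda[\omega_L(t_{j+2})-\omega_L(t_{j+1})].$$

Only finitely many $a_j$ are nonzero. Since $\omega(t_1)=0$, we have $\sum_{j\le J}a_j=\lambda\omega_L(t_{J+2})$. Consequently

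$$\sum_j\frac{a_j}{t_j}=\lambda^2\sum_ja_j\int_{t_{j+2}}^\infty\frac{dT}{T^2}\le\lambda^3\Lambda(L).$$

Set $W=\max\{\lambda^3\Lambda(L)/r',\,1/(\delta t_0)\}$ and $r_j=a_j/(Wt_j)$, so that $\sum r_j\le r'$. Define

$$\Phi=\prod_j\Phi_j,\qquad\Phi_j(\zeta)=\frac{\cos\big(r_j\sqrt{\zeta^2-W^2t_j^2}\big)}{\cosh a_j}.$$

Each $\Phi_j$ is even and entire of type $r_j$, is real and bounded by $1$ on $\mathbf R$, and equals $1$ at $0$. Hence $|\Phi(\zeta)|\le e^{r'|\operatorname{Im}\zeta|}$.

Let $M_j(\tau)=1$ for $0\le\tau<Wt_j$, and $M_j(\tau)=2e^{-a_j}$ for $\tau\ge Wt_j$. Then $|\Phi_j|\le M_j$. The inequalities $|\sin t|\le t$ and $\sinh t\le t\cosh t$, for $t\ge0$, give $|\Phi_j'(\tau)|\le r_j^2\tau M_j(\tau)$. Therefore, if $Wt_J\le\tau<Wt_{J+1}$,

$$|\Phi(\tau)|+|\Phi'(\tau)|\le(1+r^2\tau)\,2^{J+1}e^{-\lambda\omega_L(t_{J+2})}.$$

Because $1/W\le\delta t_0$, we have $(\tau+1)/W\le t_{J+2}$ and $\lambda^J\le\tau$. Inequality 4.2 follows, with $N=1+\log2/\log\lambda$. It also holds for $\tau<Wt_0$, where $(\tau+1)/W\le T_0$ and the exponential factor equals $1$.

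Finally, $W\le2\lambda^4\Lambda(L)/g+C$. Proposition 4.1 and Inequality 2.2 complete the proof, since $\delta$ is arbitrary. ////

**Proof of the upper bound in Theorem 2.1(c).** Put

$$\kappa=\frac{\log(4L)}{r'},\qquad\theta=\frac\pi{2\lambda},\qquad W=\frac{\lambda^2h\kappa}\theta=\lambda^4\frac{4h}{\pi g}\log(4L),$$

$$\Phi(\zeta)=\frac1Z\int_{-\kappa r'}^{\kappa r'}e^{-\cosh t}e^{-i\zeta t/\kappa}dt .$$

Here $Z\ge c$ is chosen so that $\Phi(0)=1$. Thus $\Phi$ is the transform of an even probability density on $[-r',r']$.

Let $L$ be large enough that $\kappa,W\ge1$. Since $\cosh(\kappa r')\ge2L$, extending the integral to $\mathbf R$ changes $\Phi$ and $\Phi'$ on the real axis by at most $Ce^{-2L}$. In the extended integral, move the contour to $\operatorname{Im}t=-\theta$. This is permitted because $\operatorname{Re}\cosh(t-iy)=\cosh t\cos y$ and $\theta<\pi/2$. For $\tau\ge0$ we obtain

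$$|\Phi(\tau)|+|\Phi'(\tau)|\le C\big(e^{-\theta\tau/\kappa}+e^{-2L}\big)=C\big(e^{-\lambda^2h\tau/W}+e^{-2L}\big).$$

Since $\omega(T)\le\lambda hT+C$ for all $T$, Inequality 4.2 holds. Proposition 4.1 gives the result. ////

**Remark 4.1.** For the hyperbolic and inverse tangents, $O((L\log L)^n)$ neurons suffice for the upper bound in Theorem 2.1(c). Both sigmoids are bounded and analytic in $|\operatorname{Im}t|<1/2$. Truncating a Chebyshev expansion therefore approximates any neuron of weight $O(\log L)$ within $e^{-L}$, in $\|\cdot\|_K$, by a polynomial of degree $O(L\log L)$.

These polynomials lie in a space of dimension $O((L\log L)^n)$. By Carathéodory's theorem, that many neurons of $F$ can reproduce the polynomial associated with $F$, with no increase in output norm. Doing this before Step 4 adds an error of at most $2C_0e^{-L}$. ////

**Remark 4.2.** The networks of weight at most $W$ are dense in $\|\cdot\|_K$ for every $W>0$; compare Reference 4. Indeed, if $\eta=0$ in Step 2, then the function $u$ of Step 3 vanishes for every $v$ and every $0<w\le W$. Choose $s\ne0$ in the support of $\hat S$. Then $\hat\mu(wsv)=0$ for all such $v$ and $w$, so the entire function $\hat\mu$ is zero.

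Thus, without a bound on the output norm, arbitrarily small weights give $\varepsilon$-interpolants. Density also implies that values and gradients at finitely many points can be prescribed exactly. So when $\rho=0$, one sufficiently wide network works for every $\varepsilon$. ////

## 5. LIMITED WIDTH AND EXAMPLES

Assume the Projection Condition, and relabel the data so that $v\cdot x_0<\dots<v\cdot x_m$. Let $z_i$ be the midpoint of $v\cdot x_{i-1}$ and $v\cdot x_i$. There is an $r_v>0$ with $|v\cdot x-z_i|\ge r_v$ on $K$. Following Reference 1, consider the staircase

$$F(x)=\alpha_0+\sum_{i=1}^m\alpha_iH\big(W(v\cdot x-z_i)\big).\tag{5.1}$$

For $H=\operatorname{sgn}$, the linear system $F(x_i)=y_i$ is nonsingular. It therefore has a solution of size $O(1)$ whenever $H(t)$ is close enough to $\operatorname{sgn}t$ for $|t|\ge Wr_v$. This solution satisfies

$$\max_K|\nabla F|\le CW\sup_{|t|\ge Wr_v}|H'(t)|.\tag{5.2}$$

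Reference 1 uses one neuron per step. Several neurons give a much flatter step, as the next lemma shows. Its proof is in the Appendix.

**Lemma 5.1.** For every integer $q\ge0$ and every $A\ge1$, there is a function $H(t)=\sum_{j=1}^{2q+1}c_j\tanh(t-b_j)$ with $\sum|c_j|\le C$ and

$$|H(t)-\operatorname{sgn}t|+|H'(t)|\le C\big[\exp(-ce^{A/2})+e^{-(q+1)A}\big]\qquad(|t|\ge2A).$$

Here $c$ and $C$ are absolute constants.

**Proof of Theorem 2.2.** For the upper bound, take the largest $q$ with $m(2q+1)\le k$. Then $q+1>k/(3m)$. Use the function $H$ of Lemma 5.1 in Equation 5.1, with

$$A=C_1(L/k+\log L),\qquad W=2A/r_v .$$

If $C_1$ is large enough, the right side of Inequality 5.2 is at most $\varepsilon$ for all small $\varepsilon$, uniformly in $k$. The output norm is $O(1)$.

For the lower bound, Theorem 2.1(c) and Lemma 2.1 give $W_k(\varepsilon,B)\ge c\log L$. It remains to show that $kW\ge cL$. Write the restriction of Section 3 as $f(t)=\alpha_0+\sum_j\alpha_j\tanh(u_jt+b_j)$, with $|u_j|\le W$. Define the entire functions

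$$Q(z)=\prod_j\frac{\cosh(u_jz+b_j)}{\cosh b_j},\qquad P(z)=Q(z)\big(f(z)-f(-d/2)\big).$$

Both $|\cosh z|$ and $|\sinh z|$ are at most $\cosh\operatorname{Re}z$. For real $t$ and $b$, the ratio $\cosh(t+b)/\cosh b$ lies between $e^{-|t|}$ and $e^{|t|}$. With $J=[-r-2\rho,-r]$, it follows that

$$|P|\le2Be^{2dkW}\ \text{ on }|z|=2d,\qquad|P|\le\rho\varepsilon e^{2dkW}\ \text{ on }J,\qquad|P(d/2)|\ge\Delta e^{-dkW}.$$

Let $\theta>0$ be the harmonic measure of $J$ at $d/2$ in $\{|z|<2d\}\setminus J$. The maximum principle for $\log|P|$ gives

$$\Delta e^{-dkW}\le(\rho\varepsilon)^\theta(2B)^{1-\theta}e^{2dkW}.$$

Hence $3dkW\ge\theta L-\log B-C$. ////

The restriction $k\ge m$ cannot be removed.

**Proposition 5.1.** Let $S$ be a real analytic sigmoid, and let $k<m$. Unless $(y_0,\dots,y_m)$ lies in a certain finite union of proper subspaces of $\mathbf R^{m+1}$, we have $W_k(\varepsilon,B)=\infty$ for every $B$ and all small $\varepsilon$.

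**Proof.** Suppose that $\varepsilon$-interpolants of width $k$ and output norm at most $B$ exist as $\varepsilon\to0$. Pass to a subsequence along which the output weights converge and each $(w_j,\beta_j)$ either converges or tends to infinity with a limiting direction.

Off finitely many hyperplanes, the networks then converge to $U+\sum_j\alpha_j\operatorname{sgn}\ell_j$. Here $U$ is analytic on $\mathbf R^n$, and there are at most $k$ nonzero affine functions $\ell_j$. The limit equals $y_i$ on the $i$th ball, off the hyperplanes. So $U$ is constant on an open set, and hence everywhere.

Evaluating the limit at one point of each ball shows that $(y_0,\dots,y_m)$ lies in the span of at most $k+1\le m$ vectors from $\{\pm1\}^{m+1}$. ////

**Example 5.1.** We verify the table in Section 1. By Lemma 2.1, Theorem 2.1(c) applies to $\tanh$ with $h=\pi/2$ and to $\frac2\pi\arctan$ with $h=1$. For $\operatorname{erf}$, which Reference 1 calls the logistic sigmoid, the same lemma gives $\Lambda(L)\sim\sqrt L$. This establishes the last column.

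Taking $H=S$ in Inequality 5.2 gives weights $O(\sqrt L)$, $O(L)$, and $O(1/\varepsilon)$ at width $m$ for the three rows, respectively. The first two are optimal at every fixed width, by Theorems 2.1(a) and 2.2.

For the inverse tangent, let $Q(t)=\prod_j(1+(u_jt+b_j)^2)$, where $u_j$ and $b_j$ are the weights and biases of the restriction $f$. Then $Qf'$ is a polynomial of degree at most $2k$, so

$$\max_{[-d,d]}|Qf'|\le C_k\max_J|Qf'|.$$

Any two values of $Q$ on $[-d,d]$ have ratio at most $(1+2dW)^{2k}$. Also $|f'|\ge\Delta/d$ somewhere on that interval. Hence $\Delta/d\le C_k(1+2dW)^{2k}\varepsilon$, and $W\ge c_k\varepsilon^{-1/(2k)}$ for small $\varepsilon$. ////

**Example 5.2.** The sigmoid $t/(1+|t|)$ saturates at the same slow rate as the inverse tangent. By Lemma 2.1 and Corollary 2.1, it reaches every sensitivity $\varepsilon>0$ with bounded weight and bounded output norm, if the width may grow.

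At the other extreme, Inequality 2.2 and Theorem 2.1(b) show that at unrestricted width no sigmoid needs weight above $O(L)$, however slowly it saturates. ////

## APPENDIX

**Proof of Lemma 2.1.** Let $V$ be the transform of $S'$. For the four sigmoids, in the order listed, and for $\tau>0$, the value $V(\tau)$ is

$$2e^{-\tau^2/4},\qquad\frac{\pi\tau}{\sinh(\pi\tau/2)},\qquad2e^{-\tau},\qquad4\tau^{-2}+O(\tau^{-3}).$$

The last expression follows by integration by parts. Away from $0$ we have $\hat S(\tau)=V(\tau)/(i\tau)$. Removing the frequencies $|\tau|>T$ from $S$ gives

$$E(T)\le\frac1\pi\int_T^\infty\frac{|V(\tau)|}\tau\,d\tau .$$

Conversely, translate a fixed smooth bump $\chi\ge0$ so that its support is $[T+1,T+2]$. Then $\chi(D)$ annihilates $\mathcal B_T$, and $\|\chi\|_A$ does not depend on $T$. For large $T$,

$$\|\chi\|_AE(T)\ge|\chi(D)S(0)|=\frac1{2\pi}\int\chi(\tau)\frac{V(\tau)}\tau\,d\tau\ge\frac cT\min_{[T+1,T+2]}V .$$

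Taking logarithms proves the lemma. ////

**Proof of Lemma 3.1.** Since $f$ is real, we may take $\tau>0$. Integration by parts gives $|\Psi(\tau)|\le CB(1+\tau)$, which suffices when $a\tau<2$. Assume therefore that $N=\lfloor a\tau\rfloor\ge2$.

Let $P$ be the probability density proportional to $(\sin(bt)/(bt))^{2N}$, where $b=e/\rho$. Its transform is supported in $|\xi|\le2Nb\le\delta\tau/2$. Its normalizing factor is $O(\sqrt N)$, so

$$P(t)\le Ce^{-N}t^{-4}\qquad(|t|\ge\rho).\tag{A-1}$$

Put $\chi=P*\mathbf 1_{[-r-\rho,r+\rho]}$. Then $0\le\chi\le1$ and $\chi'(t)=P(t+r+\rho)-P(t-r-\rho)$. Define

$$X=\int f'(t)\chi(t)e^{-i\tau t}dt=-\int f(t)\big(\chi(t)e^{-i\tau t}\big)'dt .$$

The function $(\chi e^{-i\tau t})'$ has $L^1$ norm at most $C(1+\tau)$. Its transform is supported within $\delta\tau/2$ of $-\tau$, so it annihilates $\mathcal B_T$ for $T=(1-\delta)\tau$. Replacing $S$ in every neuron by an approximant from $\mathcal B_{T/W}$ shows that the distance from $f$ to $\mathcal B_T$ is at most $BE(T/W)$. Hence

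$$|X|\le CB(1+\tau)e^{-\omega((1-\delta)\tau/W)}.\tag{A-2}$$

Now let $\chi_1=\chi-\mathbf 1_{[-r,r]}$, so that $X-\Psi(\tau)=\int f'\chi_1e^{-i\tau t}dt$. The two intervals $r\le|t|\le r+2\rho$ contribute at most $4\rho\varepsilon$.

The three remaining intervals lie at distance at least $\rho$ from $\pm(r+\rho)$. On each of them, Inequality A-1 gives

$$\sup|\chi_1|+\int|\chi_1|+\int|\chi_1'|\le Ce^{-N}.$$

Integrating by parts on each and using $|f|\le B$, we obtain

$$|X-\Psi(\tau)|\le4\rho e^{-L}+CB(1+\tau)e^{-a\tau}.$$

Together with Inequality A-2, this proves the lemma. ////

**Proof of Lemma 4.1.** Write $E=E(T)$, and assume $E>0$. For integers $j,J\ge0$ put

$$s_j=Te^{\gamma j},\qquad\psi_J(\tau)=1-\sum_{j\ge J}\chi_{s_j,\gamma}(|\tau|).$$

The function $\psi_J$ equals $1$ for $|\tau|\le s_Je^{-\gamma}$ and vanishes for $|\tau|\ge s_J$. In particular, $\psi_J(D)$ fixes $\mathcal B_{s_J/2}$. Inequality 4.1 gives $\|\psi_J\|_A\le C/\gamma$. By Jackson's inequality and $T\ge T_0$,

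$$\|S-\psi_J(D)S\|\le(1+C/\gamma)E(s_J/2)\le C_1\gamma^{-1}e^{-\gamma J},$$

where we may take $C_1\ge1$. The right side is at most $E/2$ for $J=\lceil\gamma^{-1}\log(2C_1/(\gamma E))\rceil$.

On the other hand, $\psi_0(D)S\in\mathcal B_T$, so $\|S-\psi_0(D)S\|\ge E$. Since $S$ is real,

$$\psi_J(D)S-\psi_0(D)S=2\operatorname{Re}\sum_{j=0}^{J-1}\chi_{s_j,\gamma}(D)S .$$

Thus $\|\chi_{s_j,\gamma}(D)S\|\ge E/(4J)$ for some $j$. The bound $J\le C\gamma^{-1}(\gamma E)^{-\delta}\le C\gamma^{-2}E^{-\delta}$ finishes the proof. ////

**Proof of Lemma 5.1.** Let $U(t)$ be the multiple of $e^{-\cosh(t/2)}$ with integral $2$, and define

$$u(b)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}U(b+iy)\,dy .$$

This function is real, and $|u(b)|\le C\exp(-\cosh(b/2)/\sqrt2)$. Shifting contours gives

$$\hat u(\tau)=\hat U(\tau)\,\frac{\sinh(\pi\tau/2)}{\pi\tau}.$$

Hence $\int u=1$ and $\operatorname{sech}^2*\,u=U$. So $\tanh*\,u$ has derivative $U$ and limits $\pm1$. Discarding the tails of $u$, we find that

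$$H_0(t)=\int_{-A}^A\tanh(t-b)\,u(b)\,db$$

satisfies $|H_0(t)-\operatorname{sgn}t|+|H_0'(t)|\le C\exp(-ce^{A/2})$ for $|t|\ge2A$.

Let $\Gamma(b)=(e^{2lb})_{|l|\le q}\in\mathbf R^{2q+1}$. The vector $\int_{-A}^A\Gamma u\,db$ lies in $\int|u|$ times the convex hull of $\pm\Gamma([-A,A])$. Every point of this hull is a multiple, by a factor at most $1$, of a boundary point. By Carathéodory's theorem, a boundary point is a convex combination of $2q+1$ generators. Thus there are $b_1,\dots,b_{2q+1}\in[-A,A]$ and coefficients $c_j$ with

$$\sum_j|c_j|\le\int|u|,\qquad\sum_jc_j\Gamma(b_j)=\int_{-A}^A\Gamma(b)u(b)\,db .$$

Define $H(t)=\sum_jc_j\tanh(t-b_j)$. For $t\ge2A$ and $|b|\le A$,

$$\tanh(t-b)=1+2\sum_{l\ge1}(-1)^le^{-2l(t-b)}.$$

The constant term and the terms with $l\le q$ cancel in $H-H_0$. Therefore

$$|H-H_0|+|H'-H_0'|\le C\sum_{l>q}le^{-2lA}\le Ce^{-(q+1)A}.$$

For $t\le-2A$, the same argument applies with the coordinates $l\le0$ of $\Gamma$. ////
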